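# Perfect Natural Conditional Functions: Three Values Always Suffice, Two Do Not

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*A natural conditional function (NCF) is perfect for an influence diagram if its conditional independencies are exactly the d-separations of the diagram. This paper determines how many values per variable guarantee that a perfect NCF exists. First it is shown that if every variable has at least three values, one explicit rule with conditional ranks 0 and 1 yields a perfect NCF for every diagram. In this NCF every d-connection even produces a change of plain belief. Then a diagram is constructed, with at most two parents per node, that has no perfect NCF on binary variables, even if real ranks are allowed. Thus Hunter's completeness theorem for causal lists extends to disjunctions of independence statements when all variables have at least three values, and the extension is false for binary variables. Probability theory has no such exception.*

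KEYWORDS: ***ranking functions, influence diagrams, d-separation, strong completeness, graphoids***

## INTRODUCTION

Hunter [1], building on Geiger and Pearl [2] and Verma and Pearl [3], proves that d-separation yields exactly the independence statements that a causal list entails for Spohn's natural conditional functions [4]. His proof supplies a separate countermodel for each statement that is not entailed. Studený [5] shows that the intersection of the independence relations of two NCFs is again the independence relation of an NCF. The countermodels can therefore be merged into one, but merging multiplies the sets of values, whose sizes then grow with the diagram. For probability more is known: Meek [6] obtains a single countermodel on any prescribed finite sets of values, binary ones included.

This paper settles the corresponding question for NCFs. Theorem 1 strengthens Hunter's theorem by giving a single explicit countermodel whenever the variables have at least three values. Theorem 2 shows that three cannot be lowered to two, so the NCF analogue of Meek's theorem is false.

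The notation largely follows Ref. 1. The letters $W,X,Y,Z$ denote sets of variables, and capitals such as $A,B,C$ denote single variables. A lowercase letter is a value of the corresponding capital. There are finitely many variables, each with finitely many values and at least two. The proposition that all members of $W$ have value 1 is written $W\equiv1$.

## NATURAL CONDITIONAL FUNCTIONS AND CAUSAL LISTS

A *state* assigns a value to every variable. A *ranking* is a function $\kappa$ from states to nonnegative reals with minimum 0, and an NCF is an integer-valued ranking. The rank $\kappa(Q)$ of a consistent proposition $Q$ is the least rank of a state satisfying it, and $\kappa(Q\mid Q')=\kappa(Q,Q')-\kappa(Q')$. A proposition is *believed* given $Q'$ if it holds in all states of least rank satisfying $Q'$.

For disjoint $X,Y,Z$, the ranking $\kappa$ satisfies $I(X,Z,Y)$ if

$$\kappa(x,y\mid z)=\kappa(x\mid z)+\kappa(y\mid z)\qquad\text{for all }x,y,z.$$

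Equivalently, for each $z$ the function $\kappa(x,y,z)$ is *separable*: it is a function of $x$ plus a function of $y$.

An *influence diagram* $D$ is a directed acyclic graph on the variables. Order its nodes so that parents precede children. The associated *causal list* $L$ states that each variable, given its parents, is independent of its other predecessors. We write $L\models I(X,Z,Y)$ if every NCF on the given variables that satisfies $L$ satisfies $I(X,Z,Y)$.

A *table* for $A$ gives, for each assignment to the parents of $A$, a ranking of the values of $A$. A *network* on $D$ is a sum of tables, one for each node. Minimizing over a childless node simply removes its table. Hence the marginal of a network on a set closed under taking parents is the sum of the tables of that set, a fact used throughout. It follows that the tables of a network are its conditional ranks and that it satisfies $L$. Conversely, the chain rule shows that a ranking satisfying $L$ is a network (compare Lemma 1 of Ref. 1).

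A path between distinct nodes outside $Z$ is *d-connecting* given $Z$ if each of its head-to-head nodes is in $Z$ or has a descendant in $Z$, and none of its other nodes is in $Z$. We write $I_D(X,Z,Y)$ if no such path joins $X$ to $Y$. A ranking is *perfect* for $D$ if it satisfies $I(X,Z,Y)$ exactly when $I_D(X,Z,Y)$.

Let SG be the semigraphoid axioms of symmetry, decomposition, weak union, and contraction. Hunter's theorem [1, Theorem 2] states that $L\models I(X,Z,Y)$, $L\cup\mathrm{SG}\vdash I(X,Z,Y)$, and $I_D(X,Z,Y)$ are equivalent.

## AN EXAMPLE OF EXPLAINING AWAY

Label three values of each variable 0, 1, and 2, or just 0 and 1 if the variable is binary. Call a variable *present* in a state if its value is 1 or 2, and *unexplained* if it is present and no parent has value 1. Define

$$\kappa_D(s)=\text{the number of variables unexplained in }s.$$

This is a network on $D$ whose table entries are all 0 or 1. A variable with value 2 calls for an explanation but cannot explain its children.

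To see the use of this value, consider two alarms $C$ and $C'$. A local fault $A$ can set off the first, a local fault $B$ can set off the second, and a power surge $E$ can set off either. The first alarm can also trigger the second through a relay. The diagram is

$$A\to C\leftarrow E\to C'\leftarrow B,\qquad C\to C'.$$

Here $A$ and $B$ are d-connected given $\{C,C'\}$. If the variables are binary, $\kappa_D$ misses this dependence. When $C=0$, the fault $A$ has nothing to explain. When $C=1$, the second alarm is already explained, so $B$ has nothing to explain.

Now let $C=2$ mean that the first alarm rings with its relay disconnected, and observe $C=C'=2$. A surge explains both alarms at rank 1, whereas $B=1$ requires rank 2. So we believe $B\ne1$. If we also learn $A=1$, the least rank becomes 2, and it is attained with $B=1$. The belief is withdrawn.

## PERFECT NCFs ON THREE VALUES

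THEOREM 1 *Let $L$ be a causal list with diagram $D$, and suppose every variable has at least three values. For disjoint $X,Y,Z$, the following are equivalent:*

(i) $L\models I(X,Z,Y)$.

(ii) $L\cup\mathrm{SG}\vdash I(X,Z,Y)$.

(iii) $I_D(X,Z,Y)$.

(iv) *$\kappa_D$ satisfies $I(X,Z,Y)$.*

(v) *For all $x,y,z$, we have $\kappa_D(y\mid x,z)=0$ iff $\kappa_D(y\mid z)=0$.*

*In particular, $\kappa_D$ is perfect for $D$. The same holds if some variables are binary, provided that each binary variable either has no child, or is such that it and all its ancestors have at most one parent.*

Condition (v) says that once $Z$ is known, learning $X$ never changes what is believed about $Y$.

Two lemmas prepare the proof. Fix $Z$. For a node $T$, let $R(T)$ consist of $T$ and all nodes from which a directed path leads to $T$ with no node in $Z$ except possibly $T$. Since $R(T)\cap Z\subseteq\{T\}$, a common member of $R(T)$ and $R(T')$ lies outside $Z$ whenever $T\ne T'$.

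LEMMA 1 *If $A$ and $B$ are d-connected given $Z$, there are distinct nodes $A=T_0,T_1,\dots,T_{k+1}=B$, with $k\ge0$ and $T_1,\dots,T_k\in Z$, such that $R(T_i)$ meets $R(T_j)$ iff $|i-j|\le1$. For $1\le i\le k$, either $T_i$ or one of its ancestors has at least two parents.*

Proof List $A$, the head-to-head nodes of a d-connecting path in order, and $B$. Between two consecutive listed nodes, the path consists of two directed paths from a common source, one of them possibly trivial. These avoid $Z$ except possibly at their last nodes. Replace each head-to-head node in the list by the first member of $Z$ on a directed path from it to $Z$. The result is a sequence from $A$ to $B$, with interior terms in $Z$, in which consecutive sets $R(T)$ meet.

Take a shortest such sequence. A repeated term, or an intersection between nonconsecutive sets, would allow it to be shortened. This proves the first assertion.

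If the second assertion fails for $T_i$, then $R(T_i)$ is a single directed path. It contains a member of $R(T_{i-1})$ and a member of $R(T_{i+1})$, both outside $Z$. The earlier of the two then belongs to both sets, a contradiction. ■

For this sequence, let $z$ give $T_1,\dots,T_k$ the value 2, or 1 for those that are binary, and give the rest of $Z$ the value 0. Under the hypothesis of Theorem 1, Lemma 1 shows that the binary variables among $T_1,\dots,T_k$ are childless. So no member of $Z$ with a child receives the value 1.

LEMMA 2 *Let $Q$ be the conjunction of $z$ with $r$ of the two propositions $A=1$ and $B=1$, where $0\le r\le2$. Then $\kappa_D(Q)=\lceil(k+r)/2\rceil$.*

Proof The indices of the $T_i$ that $Q$ requires to be present form an interval $\Lambda$ of $k+r$ integers.

Consider a state satisfying $Q$. For $i\in\Lambda$, start at $T_i$ and move to a parent with value 1 for as long as there is one. Every node visited after $T_i$ has value 1 and has a child, so it is outside $Z$. The walk therefore ends at an unexplained member of $R(T_i)$. No node belongs to more than two of these sets, so at least $\lceil(k+r)/2\rceil$ nodes are unexplained.

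Conversely, split $\Lambda$ into consecutive pairs and at most one single index. For each pair $\{i,i+1\}$ choose a node of $R(T_i)\cap R(T_{i+1})$ and directed paths witnessing its membership in both sets. Give value 1 to the nodes of these paths outside $Z$, assign the values prescribed by $Q$, and give all remaining nodes value 0. Only the chosen nodes and the unpaired $T_i$ can be unexplained. ■

The theorem now follows.

Proof of Theorem 1 The implications (iii) ⇒ (ii) ⇒ (i) are the soundness half of Hunter's theorem. Since $\kappa_D$ satisfies $L$, (i) implies (iv), and (iv) clearly implies (v).

Suppose (v) holds and (iii) fails. Take $A\in X$ and $B\in Y$ that are d-connected given $Z$, with $k$ and $z$ as above. A value $y$ has rank 0 given $A=1,z$ iff it has rank 0 given $x,z$ for some $x$ that minimizes $\kappa_D(x,z)$ subject to $A=1$. By (v), this holds iff $\kappa_D(y\mid z)=0$. Hence $\kappa_D(B=1\mid z)$ and $\kappa_D(B=1\mid A=1,z)$ are both zero or both positive. But they are nonnegative integers, and by Lemma 2 their sum is

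$$\left\lceil\frac{k+2}{2}\right\rceil-\left\lceil\frac k2\right\rceil=1.$$

This is a contradiction. ■

## THE FAILURE OF TWO VALUES

The alarm example defeats one particular binary NCF. A larger diagram defeats them all.

THEOREM 2 *There is an influence diagram $\mathcal G$, in which each node has at most two parents, with the following property. If all variables are binary, every network on $\mathcal G$, with integer or real ranks, satisfies some statement $I(A,Z,B)$ for which $A$ and $B$ are d-connected given $Z$.*

The bound on parents is optimal, since by Theorem 1 a diagram with at most one parent per node has a perfect binary NCF.

In this section all variables have values 0 and 1. A *test* is a triple $(A,Z,B)$ with $A$ and $B$ d-connected given $Z$. It *fails at $z$* if $\kappa(a,b,z)$ is separable in $a$ and $b$. We need a test that fails at every $z$. The plan is to find one test that fails when its evidence is all 0 and another that fails when certain observed roots are all 1. Copies of these will be joined in series so that every $z$ makes some copy fail.

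For any diagram $D$, let $D^+$ be obtained by adding, for each pair of distinct nodes of $D$, a new node with exactly those two parents. A *block* is the diagram $D^+$ where $D$ consists of four disjoint arrows $E_i\to F_i$.

LEMMA 3 *If the all-zero state has rank 0 in a network on a block, some test $(A,Z,B)$ with $|Z|=5$ fails at $Z\equiv0$.*

Proof Put $q_i=\kappa(F_i=1\mid E_i=0)$, and number the arrows so that $q_1\le q_2\le q_3\le q_4$. Let $C_1,C_2,C_3$ be the added nodes on the path

$$F_1\leftarrow E_1\to C_1\leftarrow F_3\to C_3\leftarrow F_4\to C_2\leftarrow E_2\to F_2.$$

This path is d-connecting given $Z=\{E_3,E_4,C_1,C_2,C_3\}$. For $i=1,2$ define

$$g_i(a,f)=fq_{i+2}+\min_e\{\kappa(E_i=e,F_i=a)+\kappa(C_i=0\mid E_i=e,F_{i+2}=f)\}.$$

Taking $e=0$ gives $g_i(a,0)\le q_i\le q_{i+2}\le g_i(a,1)$. Also,

$$\kappa(F_1=a,F_2=b,Z\equiv0)=\min_{f,f'}\{g_1(a,f)+g_2(b,f')+\kappa(C_3=0\mid F_3=f,F_4=f')\}.$$

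All three terms are least at $f=f'=0$. The minimum is therefore $g_1(a,0)+g_2(b,0)$, which is separable. ■

The second test is built in three stages. The roots of the diagrams in Lemmas 4–6 are called *inputs*. **In these three lemmas we assume that $\kappa(J=0)=0$ for every input $J$.** The values of the other nodes may be renamed freely within their proofs.

A *cell* has three inputs $J_1,J_2,J_3$ and three further nodes: $E$ with parents $J_1,J_2$; $E'$ with parents $J_1,J_3$; and $F$ with parents $E,E'$.

LEMMA 4 *In a network on a cell there are an input $J$, a set $W$ of other inputs, a non-input descendant $O$ of $J$, and a value $o$ such that*

$$\kappa(o\mid J=0,W\equiv1)=\kappa(o\mid J=1,W\equiv1)=0.$$

Proof For an assignment $\xi$ to the inputs and a non-input node $O$, let $O(\xi)$ be the nonempty set of values with $\kappa(o\mid\xi)=0$. Suppose $\xi$ and $\xi'$ differ only at an ancestor $J$ of $O$, and that $o\in O(\xi)\cap O(\xi')$. Let $W$ be the set of other inputs having value 1 in $\xi$. The inputs are independent, and those outside $W\cup\{J\}$ can take the value 0 at no cost, so the conclusion follows.

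If this never happens, every $O(\xi)$ is a singleton, and it switches whenever one input ancestral to $O$ is switched. Each of $E,E'$ has two ancestral inputs and does not depend on the third. Hence $E(000)=E(111)$ and $E'(000)=E'(111)$. These singletons determine $F(\xi)$ through the table of $F$, so $F(000)=F(111)$. But $F$ has three ancestral inputs, and three switches give $F(000)\ne F(111)$. ■

A *unit* has 15 inputs, indexed by the nonzero vectors of $\mathbb F_2^4$. On each of the 35 triples $\{u,v,u+v\}$, taken in any order, it has a cell with its own three non-input nodes. Two cells share at most one input.

LEMMA 5 *In a network on a unit, at least one of the following holds.*

(a) *Some test $(A,W,B)$, where $W$ consists of inputs, fails at $W\equiv1$.*

(b) *There are an input $J$, a set $W$ of other inputs, and non-input nodes $A,F$, reached from $J$ by directed paths that share only $J$, with the following property. For a suitable naming of the values of $F$, and for both values $a$,*

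$$\kappa(F=1\mid W\equiv1,J=1)\le\kappa(F=1\mid W\equiv1,A=a)\le\kappa(F=1\mid W\equiv1),\tag{1}$$

*and $F=0$ has rank 0 under each condition appearing in (1).*

Proof Apply Lemma 4 to each cell. Since $35>2\cdot15$, three cells select the same input $J$, and they share no other node. Let $O_i,W_i$, for $i=1,2,3$, be their selected nodes and sets, and name the selected value of each $O_i$ as 0. Put

$$W=W_1\cup W_2\cup W_3,\qquad p=\kappa(J=1),\qquad k_i(j)=\kappa(O_i=1\mid J=j,W_i\equiv1).$$

Then

$$\kappa(j,o_1,o_2,o_3\mid W\equiv1)=jp+\sum_{i=1}^3o_ik_i(j).\tag{2}$$

After renumbering, either $k_i(0)\le k_i(1)$ for both $i=1,2$, or $k_i(1)\le k_i(0)$ for both $i=1,2$.

In the first case, minimizing (2) over $j$ and $o_3$ gives $o_1k_1(0)+o_2k_2(0)$. The directed paths from $J$ make $(O_1,W,O_2)$ a test, so (a) holds.

In the second case take $A=O_1$ and $F=O_2$. By (2), $F=0$ has rank 0 under all the stated conditions. The left side of (1) is $k_2(1)$, and the right side is $\min\{k_2(0),p+k_2(1)\}$. The middle is

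$$\min_j\{\lambda(j)+k_2(j)\},\qquad\text{where }\lambda(j)=\kappa(J=j\mid W\equiv1,A=a).$$

Since $\lambda$ is nonnegative and vanishes somewhere, this lies between $k_2(1)$ and $k_2(0)$. It is also at most $p+k_2(1)$, because

$$\lambda(1)=\max\{0,\ p+a(k_1(1)-k_1(0))\}\le p.$$

This proves (1). ■

Let $\mathcal H=(D^+)^+$, where $D$ consists of four disjoint units. It has 60 inputs.

LEMMA 6 *In a network on $\mathcal H$, some test $(A,Z,B)$ fails at every $z$ that gives value 1 to all the inputs in $Z$.*

Proof If alternative (a) of Lemma 5 holds in some unit, we are done. Otherwise take $J_i,W_i,A_i,F_i$ from alternative (b) in unit $i$. Let $E$ be a node with parents $F_1,F_2$ and $E'$ a node with parents $F_3,F_4$, both from $D^+$, and let $C$ be the node with parents $E,E'$. Name the values of $E,E',C$, in that order, so that 0 has rank 0 when both parents are 0.

If $Q_i$ is any of the conditions in (1) for unit $i$, then

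$$\kappa(e\mid Q_1,Q_2)=\min_{f_1,f_2}\{\kappa(e\mid f_1,f_2)+f_1\kappa(F_1=1\mid Q_1)+f_2\kappa(F_2=1\mid Q_2)\}.\tag{3}$$

This is 0 for $e=0$. For $e=1$ it is nondecreasing in each $\kappa(F_i=1\mid Q_i)$. Put

$$\theta=\kappa(E=1\mid W_1\cup W_2\equiv1,\ J_1=1).$$

Consider two choices of an endpoint $A$ and a set $Y$ of inputs:

- the *high* choice is $A=A_1$ and $Y=W_1\cup W_2$;
- the *low* choice is $A=A_2$ and $Y=W_1\cup W_2\cup\{J_1\}$.

Write $m_a=\kappa(E=1\mid A=a,Y\equiv1)$. By (1) and (3), the high choice gives $m_a\ge\theta$ for both $a$, and the low choice gives $m_a\le\theta$ for both $a$. Units 3 and 4 similarly give a threshold $\theta'$, high and low choices of $(B,Y')$, and numbers $m'_b$.

Let $(e_*,e'_*)$ minimize $\kappa(C=1\mid e,e')+e\theta+e'\theta'$. Make the high choice of $(A,Y)$ if $e_*=0$ and the low choice if $e_*=1$. Choose $(B,Y')$ according to $e'_*$ in the same way. Then, for all $a,b,e,e'$,

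$$(e-e_*)(m_a-\theta)\ge0,\qquad(e'-e'_*)(m'_b-\theta')\ge0.\tag{4}$$

Put $Z=Y\cup Y'\cup\{C\}$. If $A=A_i$, there is a path from $A$ back to $J_i$ and then forward through $F_i$ and $E$ to $C$. Its only input is $J_i$, which is outside $Z$. Joining it to the corresponding path from $B$ shows that $(A,Z,B)$ is a test. Finally,

$$\kappa(a,b,c,Y\cup Y'\equiv1)=\kappa(a,Y\equiv1)+\kappa(b,Y'\equiv1)+\min_{e,e'}\{\kappa(c\mid e,e')+em_a+e'm'_b\}.$$

For $c=0$ the last minimum is 0. For $c=1$, (4) shows that it is attained at $(e_*,e'_*)$ whatever $a$ and $b$ are. In both cases the right side is separable. ■

It remains to join the two kinds of test.

Proof of Theorem 2 *The diagram.* Let $N=120\cdot50^{60}$. Take disjoint blocks $\mathcal B(i,n)$ for $1\le i\le60$ and $1\le n\le N$. For every sequence of 60 nodes whose $i$th term lies in one of the blocks $\mathcal B(i,n)$, attach a copy of $\mathcal H$ that has these nodes as its inputs and whose other nodes are new. Call the result $\mathcal G_0$, and put $\mathcal G=\mathcal G_0^+$. This diagram is acyclic, and each node has at most two parents.

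Let $\kappa$ be a network on $\mathcal G$, with values named so that the all-zero state has rank 0. In each block fix a test from Lemma 3 and number its five conditioning nodes.

For $u\in\{1,\dots,N\}^{60}$ and $\phi\in\{1,\dots,5\}^{60}$, let $\mathcal H(u,\phi)$ be the copy whose $i$th input is conditioning node number $\phi_i$ of $\mathcal B(i,u_i)$. Distinct blocks are independent. So the marginal of $\kappa$ on this copy is a network on $\mathcal H$, and value 0 has rank 0 at every input. Fix a test for it from Lemma 6. Let $S(u,\phi)\subseteq\{1,\dots,60\}$ index the inputs in the conditioning set of that test.

*Choosing copies that overlap only in observed nodes.* Put $\delta=10^{-60}/2$. The *$S$-fiber* of $u$ is the set of tuples that agree with $u$ on $S$. Call $u$ *rare for $(\phi,S)$* if $S(u,\phi)=S$ and the proportion of tuples $v$ in its $S$-fiber with $S(v,\phi)=S$ is at most $\delta$.

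For fixed $(\phi,S)$, the rare tuples make up at most a fraction $\delta$ of each fiber, and hence of all tuples. There are $5^{60}2^{60}=10^{60}$ pairs $(\phi,S)$. So some $u$ is rare for none of them. Fix this $u$, and write $S_\phi=S(u,\phi)$.

For each $\phi$ in turn, choose $u^\phi$ in the $S_\phi$-fiber of $u$ such that

- $S(u^\phi,\phi)=S_\phi$, and
- for each $i\notin S_\phi$, the coordinate $u^\phi_i$ differs from $u_i$ and from $u^\psi_i$ for all earlier $\psi$.

The first condition holds on more than a fraction $\delta$ of the fiber. The second forbids at most $5^{60}$ values in each free coordinate, so it excludes at most a fraction $60\cdot5^{60}/N=\delta$. The choice is therefore possible.

Define two kinds of *pieces*. The first kind are the 60 blocks $\mathcal B(i,u_i)$, with their tests. For each $\phi$ there is a piece of the second kind. It consists of the non-input nodes of $\mathcal H(u^\phi,\phi)$ together with the blocks $\mathcal B(i,u_i^\phi)$ for $i\notin S_\phi$, and it carries the test of that copy.

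The pieces are pairwise disjoint. The blocks are distinct by construction, and distinct $\phi$ give distinct sequences of inputs and hence distinct copies. The only nodes of $\mathcal H(u^\phi,\phi)$ outside its piece are the inputs indexed by $S_\phi$, and these are conditioning nodes of pieces of the first kind.

*The combined test.* List the pieces as $P_1,\dots,P_t$, with tests $(A_r,Z_r,B_r)$. Each test has a d-connecting path inside its piece. For the second kind this is because an input is never head-to-head on a path in $\mathcal H$, so an observed input cannot lie on the path.

For $r<t$, let $C_r$ be the node added in $\mathcal G_0^+$ with parents $B_r,A_{r+1}$. Put

$$Z=Z_1\cup\dots\cup Z_t\cup\{C_1,\dots,C_{t-1}\}.$$

Then $Z\cap P_r=Z_r\cap P_r$ for every $r$. Joining the paths through $B_r\to C_r\leftarrow A_{r+1}$ shows that $(A_1,Z,B_t)$ is a test.

Fix any value $z$ of $Z$. Every parent of a node of $P_r$ lies in $P_r\cup Z$. So we can define $h_r(a_r,b_r)$ as the sum of the tables of $P_r$, minimized over the unassigned nodes of $P_r$ after $a_r,b_r,z$ are fixed. The pieces and the $C_r$ together form a set closed under taking parents. Hence

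$$\kappa(a_1,b_t,z)=\min\Big\{\sum_{r=1}^t h_r(a_r,b_r)+\sum_{r=1}^{t-1}\kappa(c_r\mid b_r,a_{r+1})\Big\},\tag{5}$$

where the minimum is over $b_1,a_2,b_2,\dots,a_t$. If some $h_r$ is separable, the sum splits into a function of $a_1,b_1,\dots,a_r$ and a function of $b_r,a_{r+1},\dots,b_t$. In that case (5) is separable. We show that such an $r$ always exists.

Suppose first that $z$ gives 0 to all five conditioning nodes of some piece $P_r$ of the first kind. Then $h_r(a_r,b_r)=\kappa(a_r,b_r,Z_r\equiv0)$, which is separable by Lemma 3.

Otherwise, for each $i$, choose $\phi_i$ so that conditioning node number $\phi_i$ of $\mathcal B(i,u_i)$ has value 1. Let $P_r$ be the piece belonging to this $\phi$, and let $z_r$ be the restriction of $z$ to $Z_r$. All inputs in $Z_r$ have value 1. Minimizing the tables of a block in $P_r$ over all nodes but its input $J$ leaves the marginal rank of $J$. Therefore

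$$h_r(a_r,b_r)=\kappa(a_r,b_r,z_r)-\sum_{\text{inputs }J\in Z_r}\kappa(J=1),$$

which is separable by Lemma 6.

The test thus fails at every $z$, and $\kappa$ satisfies $I(A_1,Z,B_t)$. ■

## COMPARISONS

Following Meek [6], call SG *strongly complete* for a causal list $L$ if every disjunction of independence statements that holds in all NCFs satisfying $L$ has a disjunct derivable from $L\cup\mathrm{SG}$. Hunter's theorem covers a single disjunct. So does Halpern's extension [7] to algebraic plausibility measures satisfying a richness condition.

COROLLARY 1 *Let $q\ge2$. Then SG is strongly complete for all causal lists on $q$-valued variables iff $q\ge3$.*

Proof For $q\ge3$, an entailed disjunction holds in $\kappa_D$, so by Theorem 1 it has a derivable disjunct. For $q=2$, take the disjunction of the statements $I(A,Z,B)$ over all tests of $\mathcal G$. By Theorem 2 a causal list of $\mathcal G$ entails it, and by Hunter's theorem no disjunct is derivable. ■

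In probability theory, perfect distributions are not only available on all sets of values but typical (Meek [6]; Boeken, Forré, and Mooij [8]). An unwanted independence in a discrete Bayesian network imposes a nontrivial polynomial equation on the tables. For rankings it can follow from strict inequalities. In a binary network $A\leftarrow E\to B$, for example, $A$ and $B$ are independent whenever $\kappa(E=1)$ exceeds the sum of the largest entries of their two tables. This is why the probabilistic argument does not transfer.

The two theorems nevertheless have a probabilistic consequence, through the familiar reading of ranks as orders of magnitude (Spohn [4]; Goldszmidt and Pearl [9]). For a strictly positive distribution, define the *strength* of a test $(A,Z,B)$ as its largest conditional odds ratio,

$$\max_{a,a',b,b',z}\frac{\Pr(a,b,z)\Pr(a',b',z)}{\Pr(a,b',z)\Pr(a',b,z)}.$$

COROLLARY 2 *If all variables have at least three values, every diagram has strictly positive Bayesian networks in which all tests are simultaneously as strong as desired. If all variables are binary, every strictly positive Bayesian network on $\mathcal G$ has a test of strength at most $16^n$, where $n$ is the number of nodes of $\mathcal G$.*

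Proof For the first claim, take $\Pr(a\mid w)$ proportional to $\epsilon^{\kappa_D(a\mid w)}$, where $w$ ranges over the values of the parents of $A$. For each consistent $Q$, the ratio $\Pr(Q)/\epsilon^{\kappa_D(Q)}$ stays between positive constants as $\epsilon\to0$. By Theorem 1, each test has a $z$ at which $\kappa_D(a,b,z)$ is not separable. One of its odds ratios therefore grows as a negative power of $\epsilon$.

For the second claim, let $\kappa$ be the network with tables $\log\big(\max_{a'}\Pr(a'\mid w)/\Pr(a\mid w)\big)$. Each maximum lies in $[1/2,1]$ and there are $2^n$ states, so

$$2^{-n}\le\Pr(Q)\exp\kappa(Q)\le2^n$$

for every consistent $Q$. For the test given by Theorem 2, the ranks cancel in every odds ratio, leaving at most $2^{4n}$. ■

The idea behind $\kappa_D$, that the most plausible account of some observations uses the fewest causes, comes from the set-covering model of diagnosis of Reggia, Nau, and Wang [10]. What is added here is a value that needs an explanation without providing one, and the parity argument showing that the resulting NCF is perfect. The use of a minimal connection in Lemma 1 follows the completeness proofs of Refs. 1 and 2.

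## CONCLUSIONS

With at least three values per variable, all the dependencies displayed by an influence diagram can be held in one state of belief. The same local rule serves for every diagram, and no rank exceeds the number of variables. With binary variables, some diagrams force an additional independence however the ranks are chosen, although they force no particular one.

The diagram $\mathcal G$ is very large, and no attempt has been made to minimize it. The size of the smallest such diagram, and a graphical characterization of the diagrams that have perfect binary NCFs, are left open.
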